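# The Minimax Loss of On-line Linear Prediction for Every Pair of Dual $L_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line linear prediction in $N$ dimensions. The comparison vector has $L_p$ norm at most $U$ and square loss at most $K$, and the instances have dual $L_q$ norm at most $X$. Kivinen and Warmuth analyzed algorithms for $q=2$ and $q=\infty$, proved the lower bound $(\sqrt K+UX)^2$ for all $q$, and asked how closely it can be approached. We show that for $2\le q\le\infty$ the minimax loss is
$$\Big(\sqrt K+UX\sqrt{(1+o(1))\,c_q(N)}\Big)^2,\qquad c_q(N)=(q-1)\big(1-N^{-2/q}\big),$$
as $N\to\infty$, uniformly in $q$ and $K$. Here $c_\infty(N)=2\ln N$. In particular, the factor $q-1$ of the $p$-norm algorithm is the best dimension-free constant at every noise level.

The same function settles two related problems with $U=X=1$. The optimal deterministic mistake bound at margin $\gamma$ is $(1+o(1))c_q(\gamma^2N)/\gamma^2$ when $\gamma\to0$ and $\gamma^2N\to\infty$. The minimax additional loss over $\ell$ trials with outcomes in $[-1,1]$ is $(2+o(1))\sqrt{\ell\,c_q(N/\sqrt\ell)}$ when $\ln N\ll\ell\ll N^2$. All three lower bounds come from one adversary, a Riesz product restricted to a random set of coordinates.

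## 1 Introduction

Our aim is to find the best possible worst-case bounds for on-line linear prediction, including their leading constants. Consider first classification with margin $\gamma$. If the target and the instances have unit Euclidean norm, the Perceptron algorithm makes at most $1/\gamma^2$ mistakes. If they have unit $L_1$ and $L_\infty$ norms, multiplicative algorithms in the style of Winnow [Lit88] make at most $2\ln(2N)/\gamma^2$.

Kivinen and Warmuth [KW95, KW97] found the same two constants in regression. Gradient Descent (GD) and Exponentiated Gradient (EG$^\pm$) have loss at most
$$\big(\sqrt K+UX\sqrt c\,\big)^2 \tag{1}$$
with $c=1$ and $c=2\ln 2N$, respectively. (The bound for GD is from [CLW96].) For every dual pair $(L_p,L_q)$ they proved a lower bound of the form (1) with $c=1$. They conjectured that algorithms exist whose bounds are close to it, and singled out the search for these algorithms and their distance functions as a main open problem.

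The $p$-norm algorithms [GLS01, Gen03, KWH06], which are instances of mirror descent [NY83], supplied the constant $c=q-1$ for $2\le q<\infty$. Grove, Littlestone and Schuurmans [GLS01] also showed that a nonzero start vector improves their mistake bound. For nonnegative targets their argument gains a factor $1-N^{-2/q}$, which keeps the bound finite as $q\to\infty$. These bounds all come from one family of potential functions. A different potential, or an algorithm of a different kind, might have done better by a constant factor.

We show that no such algorithm exists. For $q\ge2$ the right constant in (1) is asymptotically $c_q(N)=(q-1)(1-N^{-2/q})$. This holds for all $K$, including $K=0$, and for all $q$, including values that grow with $N$. It is therefore the lower bound of [KW95] that has to move. If the margin or the number of trials is prescribed, the answer is the same function evaluated at a smaller dimension.

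| Problem ($U=X=1$) | Optimal value, to leading order | Range |
|---|---|---|
| Total square loss | $\big(\sqrt K+\sqrt{c_q(N)}\big)^2$ | $N\to\infty$ |
| Mistakes of a deterministic algorithm at margin $\gamma$ | $c_q(\gamma^2N)/\gamma^2$ | $N^{-1/2}\ll\gamma\ll1$ |
| Additional loss in $\ell$ trials, outcomes in $[-1,1]$ | $2\sqrt{\ell\,c_q(N/\sqrt\ell)}$ | $\ln N\ll\ell\ll N^2$ |

The lower bounds are the main contribution. The usual method is to shatter a fixed set of instances, such as orthogonal or random vectors. We show in Section 6 that this method misses the right constant for every fixed finite $q>2$, by a factor that tends to $e$ as $q$ grows. Our adversary instead rescales the input variables after every outcome.

For the upper bounds we refine the start vector idea of [GLS01] so that it handles signed targets without doubling the variables. The result is a single family of updates. Its two ends are exactly GD and EG$^\pm$, with exactly the constants $1$ and $2\ln2N$. The upper bounds in the last two rows of the table combine many copies of this algorithm and are not computationally efficient in general.

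## 2 Framework of analysis

Throughout, $1/p+1/q=1$. In trial $t$ of a sequence $S$, an algorithm $A$

1. sees an instance $\mathbf x_t\in\mathbf R^N$ with $\|\mathbf x_t\|_q\le X$,
2. announces a prediction $\hat y_t$, and
3. is told the outcome $y_t$.

The prediction may be any function of $\mathbf x_t$, the earlier trials, and the parameters of the problem. We write $\mathrm{Loss}(A,S)=\sum_t(y_t-\hat y_t)^2$ and $\mathrm{Loss}(\mathbf u,S)=\sum_t(y_t-\mathbf u\cdot\mathbf x_t)^2$. A *comparison vector* is a vector $\mathbf u$ with $\|\mathbf u\|_p\le U$. By rescaling we take $U=X=1$ from now on.

We consider three minimax quantities.

- $\mathcal L(K)$ is the least total loss that can be guaranteed on sequences, of any length, on which some comparison vector has loss at most $K$.
- $\mathcal M(\gamma)$ is the least number of mistakes that a deterministic algorithm can guarantee when $y_t\in\{-1,1\}$ and some comparison vector has $y_t\,\mathbf u\cdot\mathbf x_t\ge\gamma$ for all $t$.
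- $\mathcal R(\ell)$ is the least *additional loss* $\mathrm{Loss}(A,S)-\min_{\|\mathbf u\|_p\le1}\mathrm{Loss}(\mathbf u,S)$ that can be guaranteed on sequences of length $\ell$ with $|y_t|\le1$.

A *tree of depth $\ell$ and margin $\gamma$* consists of instances $\mathbf x_t(\sigma_1,\dots,\sigma_{t-1})$ and comparison vectors $\mathbf u(\sigma)$, for $\sigma\in\{-1,1\}^\ell$, such that
$$\mathbf u(\sigma)\cdot\mathbf x_t(\sigma_1,\dots,\sigma_{t-1})=\gamma\sigma_t\qquad\text{for all }\sigma\text{ and }t .$$

For real $n\ge1$ let $c_q(n)=(q-1)(1-n^{-2/q})$ and $c_\infty(n)=2\ln n$. This is an increasing concave function of $\ln n$ that vanishes at $n=1$. For $q\ge2$, $n\ge2$ and $0\le a\le1$ we have
$$\tfrac12\le c_q(n)\le\min\{q-1,\,2\ln n\},\qquad c_q(n^a)\ge a\,c_q(n). \tag{2}$$
In particular, $\ln n'/\ln n\to1$ implies $c_q(n')/c_q(n)\to1$. All asymptotic notation in Sections 2–5 is uniform over $2\le q\le\infty$.

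Several earlier results are close to ours. The value $\mathcal L(K)$ for $q=2$ is due to Cesa-Bianchi, Long and Warmuth [CLW96], and the logarithmic order for $q=\infty$ goes back to Littlestone, Long and Warmuth [LLW95]. Srebro, Sridharan and Tewari [SST11] show that mirror descent is optimal for general norms and Lipschitz losses, up to constant and logarithmic factors. For $q=\infty$, Gerchinovitz and Yu [GY14] bound $\mathcal R(\ell)$ in terms of $N/\sqrt\ell$, without a sharp constant. Mayo [May26] finds a sharp coefficient for a different problem, small-loss linear optimization on $L_p$ balls as $p\to\infty$.

Finally, for $k\ge2$ and martingale differences $d_t$,
$$\Big\|\sum_td_t\Big\|_{L_k}^2\le(k-1)\sum_t\|d_t\|_{L_k}^2 , \tag{3}$$
and the constant is sharp [Rio09]. That sharpness concerns average margins in unbounded dimension. We need the full margin in every trial, along every path, in a prescribed dimension.

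## 3 The algorithms

Let $2\le q<\infty$, and let $h$ be the even solution of
$$h''=(q-1)h^{1-2q},\qquad h(0)=1,\qquad h'(0)=0 .$$
It exists on all of $\mathbf R$, and $h\ge1$. The quantity $h'^2+h^{2-2q}$ has derivative zero, so it equals $1$. Hence $hh''+(q-1)h'^2=q-1$ and $|h'|\le1$.

It follows that $h(z)-z$ decreases to a limit $\kappa$ as $z\to\infty$. For $z\ge0$ we have $z=\int_1^{h(z)}(1-r^{2-2q})^{-1/2}dr$. Substituting $r=e^{(p-1)\tau}$ gives
$$\kappa=1-(p-1)J(p),\qquad J(p)=\int_0^\infty e^{(p-1)\tau}\big((1-e^{-2\tau})^{-1/2}-1\big)\,d\tau .$$
The function $J$ increases from $J(1)=\ln2$ to $J(2)=1$. Thus $0\le\kappa<1$, with $\kappa=0$ only for $q=2$.

The algorithm has a real parameter $s\in[1,N]$ and competes with the class
$$\mathcal C_s=\{\mathbf u:\ \|\mathbf u\|_p\le1,\ \|\mathbf u\|_\infty\le s^{-1/p}\}.$$
The basic choice is $s=1$, which gives all comparison vectors. Put $b=\kappa s^{1/q}N^{-2/q}$ and $H(z)=b\,h(z/b)$. For $q=2$ put $H(z)=|z|$. In either case
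$$(H^q)''=q(q-1)H^{q-2},\qquad H(z)\ge|z|+\kappa b . \tag{4}$$

We define a potential $\Phi$ and two constants by
$$\Phi(\boldsymbol\theta)=\tfrac12\Big(\sum_iH(\theta_i)^q\Big)^{2/q},\qquad\beta=q-1,\qquad D=1-\kappa^2(s/N)^{2/q}.$$
For $q=\infty$ we take $\Phi(\boldsymbol\theta)=\ln\sum_i\cosh\theta_i$, $\beta=1$ and $D=2\ln(2N/s)$. In all cases $\beta D=\bar c_q(N/s)$, where
$$\bar c_q(n)=(q-1)(1-\kappa^2n^{-2/q}),\qquad\bar c_\infty(n)=2\ln2n .$$

Since $(q-1)(1-\kappa^2)\le2J(p)\le2$ and $(q-1)(n^{2/q}-1)\ge\ln n$, for $n>1$ we have
$$c_q(n)\le\bar c_q(n)\le\Big(1+\frac2{\ln n}\Big)c_q(n). \tag{5}$$
This also holds for $q=\infty$.

The *Interpolated Gradient* algorithm $\mathrm{IG}(s,K)$ starts from $\boldsymbol\theta_1=\mathbf 0$. In trial $t$ it

1. forms the weight vector $\mathbf w_t=\nabla\Phi(\boldsymbol\theta_t)$,
2. predicts $\hat y_t=\mathbf w_t\cdot\mathbf x_t$, and
3. sets $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\eta(y_t-\hat y_t)\mathbf x_t$, where $\eta=\sqrt{D/\beta}\,\big/\big(\sqrt K+\sqrt{\beta D}\big)$.

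A trial takes $O(N)$ evaluations of scalar functions. For $s=1$ the algorithm is GD when $q=2$ and EG$^\pm$ when $q=\infty$, with constant learning rates as in [KW97]. Moreover $\bar c_2(N)=1$, and $\bar c_q(N)\to2\ln2N$ as $q\to\infty$. A different interpolation between these two algorithms appears in [GHS20].

## 4 Motivating the algorithms and the adversary

This section is informal, and the proofs do not depend on it.

In the terms of [KW95], the distance function of IG is the Bregman divergence of the convex conjugate of $\Phi$. The usual $p$-norm algorithm has $H(z)=|z|$. Starting it away from the origin amounts to using $|z|+b$, which is not smooth at zero. The function $h$ removes that corner while preserving the first identity in (4).

The analysis of one update applies Hölder's inequality. It is tight when $|x_i|$ is proportional to $H(\theta_i)$, and on such instances the weights change multiplicatively. This suggests indexing the variables by $\xi\in\{-1,1\}^\ell$ and taking as target the Riesz product $\prod_t(1+\lambda_t\sigma_t\xi_t)$.

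Suppose the partial product has $L_p$ norm $r$. The next factor forces an error of $\lambda_tr$ and adds about $(p-1)\lambda_t^2r^2$ to the squared norm. The adversary thus gains $1/(p-1)=q-1$ units of loss per unit of squared norm.

This construction uses $2^\ell$ variables. However, the normalized $p$th power of the product has relative entropy only about $\frac{p^2}2\sum_t\lambda_t^2$ from the uniform density. As in importance sampling [CD18], $N$ random variables suffice while this entropy is below $\ln N$. That restriction limits the growth of the norm and produces the second factor of $c_q(N)$.

## 5 Worst-case loss bounds

### 5.1 The main results

**Theorem 1** *There is a sequence $\varepsilon_N\to0$ such that for all $N$, all $2\le q\le\infty$ and all $K\ge0$,*
$$\Big(\sqrt K+\sqrt{(1-\varepsilon_N)c_q(N)}\Big)^2\le\mathcal L(K)\le\Big(\sqrt K+\sqrt{\bar c_q(N)}\Big)^2 .$$
*The algorithm $\mathrm{IG}(1,K)$ satisfies the upper bound. For $2\le q<\infty$ it follows that*
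$$\sup_N\mathcal L(K)=\big(\sqrt K+\sqrt{q-1}\big)^2 .$$

**Theorem 2** *If $\gamma\to0$ and $\gamma^2N\to\infty$, then uniformly over $2\le q\le\infty$,*
$$\mathcal M(\gamma)=(1+o(1))\,\frac{c_q(\gamma^2N)}{\gamma^2}.$$

**Theorem 3** *If $\ell/\ln N\to\infty$ and $N^2/\ell\to\infty$, then uniformly over $2\le q\le\infty$,*
$$\mathcal R(\ell)=(2+o(1))\sqrt{\ell\,c_q(N/\sqrt\ell)} .$$

The first two lower bounds rest on the following construction.

**Theorem 4** *If $N/\ell\to\infty$ and $\ell/c_q(N/\ell)\to\infty$, then uniformly over $2\le q\le\infty$ there are trees in $\mathbf R^N$ of depth $\ell$ and margin $\gamma$ with $\ell\gamma^2\ge(1-o(1))c_q(N/\ell)$.*

The range $q<2$ is elementary and is treated in Section 6.1.

### 5.2 Upper bounds

We begin with the two properties of the potential that the amortized analysis needs.

**Lemma 5** *For all $\boldsymbol\theta,\mathbf x\in\mathbf R^N$ and $\mathbf u\in\mathcal C_s$,*
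$$\Phi(\boldsymbol\theta+\mathbf x)\le\Phi(\boldsymbol\theta)+\nabla\Phi(\boldsymbol\theta)\cdot\mathbf x+\tfrac\beta2\|\mathbf x\|_q^2, \tag{6}$$
$$\mathbf u\cdot\boldsymbol\theta\le\Phi(\boldsymbol\theta)-\Phi(\mathbf 0)+\tfrac D2 . \tag{7}$$

**Proof** Let $q<\infty$ and $F=\sum_iH(\theta_i)^q$. The map $F\mapsto F^{2/q}$ is concave. By (4) and Hölder's inequality, the second derivative of $\Phi$ in direction $\mathbf x$ is therefore at most
$$(q-1)F^{2/q-1}\sum_iH(\theta_i)^{q-2}x_i^2\le(q-1)\|\mathbf x\|_q^2 .$$
For $q=\infty$ it is at most $\sum_ix_i^2\cosh\theta_i/\sum_i\cosh\theta_i\le\|\mathbf x\|_\infty^2$. This proves (6).

For (7) we bound $\sum_i|u_i||\theta_i|$. Since $s\le N$, we may increase the values $|u_i|$ within $\mathcal C_s$ until $\|\mathbf u\|_p=1$.

Let $q<\infty$. Then $1\le\|\mathbf u\|_1\|\mathbf u\|_\infty^{p-1}$, so $\|\mathbf u\|_1\ge s^{1/q}$. By (4),
$$\sum_i|u_i||\theta_i|\le F^{1/q}-\kappa bs^{1/q}\le\Phi(\boldsymbol\theta)+\tfrac12-\kappa^2(s/N)^{2/q}.$$
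This is (7), because $\Phi(\mathbf 0)=\frac12\kappa^2(s/N)^{2/q}$.

Let $q=\infty$. Using $|u_i|\le1/s$ and then Jensen's inequality,
$$\sum_i|u_i||\theta_i|+\ln s\le\sum_{u_i\ne0}|u_i|\ln\frac{2\cosh\theta_i}{|u_i|}\le\Phi(\boldsymbol\theta)+\ln2 .$$
This is (7), because $\Phi(\mathbf 0)=\ln N$. □

**Lemma 6** *Run $\mathrm{IG}(s,K)$ on $S$, let $\Delta_t=y_t-\hat y_t$, and let $\mathbf u\in\mathcal C_s$. Assume either that $\mathrm{Loss}(\mathbf u,S)\le K$, or that $\Delta_t(y_t-\mathbf u\cdot\mathbf x_t)\le0$ for all $t$. Then the loss of the algorithm is at most $\Lambda^2$, where $\Lambda=\sqrt K+\sqrt{\bar c_q(N/s)}$.*

**Proof** Let $z=(\sum_t\Delta_t^2)^{1/2}$. By (6), the potential grows in trial $t$ by at most $\eta\Delta_t\hat y_t+\beta\eta^2\Delta_t^2/2$. We sum over $t$ and apply (7) to the final vector $\eta\sum_t\Delta_t\mathbf x_t$. This gives
$$\sum_t\Delta_t(\mathbf u\cdot\mathbf x_t-\hat y_t)\le\frac D{2\eta}+\frac{\beta\eta z^2}2=\frac{\sqrt{\beta D}}2\Big(\Lambda+\frac{z^2}\Lambda\Big).$$
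The left side equals $z^2-\sum_t\Delta_t(y_t-\mathbf u\cdot\mathbf x_t)$. Under either assumption this is at least $z^2-z\sqrt K$. Hence
$$z^2-z\sqrt K-\frac{\sqrt{\beta D}}2\Big(\Lambda+\frac{z^2}\Lambda\Big)\le0 .$$
This quadratic in $z$ has a positive leading coefficient, is negative at $0$, and vanishes at $\Lambda$. So $z\le\Lambda$. □

To reduce the dimension in the bound, we guess the large components of the target. Covers are used for a similar purpose in [GY14] and, in discrepancy theory, in [DJR22].

**Lemma 7** *Let $a\ge1$, $n=N/a\to\infty$ and $s=\max\{1,a/\ln^2n\}$. Then $\bar c_q(N/s)\le(1+o(1))c_q(n)$. There is also a set $\mathcal V$ with $\ln|\mathcal V|=O(a/\ln n)$ such that every comparison vector lies in $\mathcal V+\mathcal C_s$.*

**Proof** The first claim follows from $N/s\le n\ln^2n$, (2) and (5). If $s=1$, take $\mathcal V=\{\mathbf 0\}$.

Otherwise, round each component of $\mathbf u$ toward zero to a multiple $k_is^{-1/p}$. The remainder lies in $\mathcal C_s$, and the integers $k_i$ satisfy $\sum_i|k_i|\le\sum_i|k_i|^p\le s$. There are at most $\binom{2N+\lfloor s\rfloor}{\lfloor s\rfloor}\le(3eN/s)^s$ such integer vectors. □

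We also use a standard fact [KW99; CL06, Section 3.3]. If the outcomes and the predictions of $m$ strategies lie in $[-Y,Y]$, an exponentially weighted average has square loss at most that of the best strategy plus $8Y^2\ln m$.

**Proof of the upper bounds in Theorems 1–3** For Theorem 1, apply Lemma 6 with $s=1$.

For Theorem 2, apply Lemma 7 with $a=\gamma^{-2}$. For each $\mathbf v\in\mathcal V$ run a copy of $\mathrm{IG}(s,0)$. Its strategy predicts $(\mathbf v+\mathbf w_t)\cdot\mathbf x_t$, clipped to $[-\gamma,\gamma]$, and is scored against $\gamma y_t$. If $y_t(\mathbf v+\mathbf w_t)\cdot\mathbf x_t\ge\gamma$, the strategy has no loss and the copy skips the trial. Otherwise the copy receives the outcome $\gamma y_t-\mathbf v\cdot\mathbf x_t$, and its error has the sign of $y_t$.

Choose $\mathbf v$ with $\mathbf u-\mathbf v\in\mathcal C_s$. The second assumption of Lemma 6 holds for $\mathbf u-\mathbf v$. The weighted average of the strategies therefore has square loss at most
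$$\bar c_q(N/s)+8\gamma^2\ln|\mathcal V|\le(1+o(1))c_q(\gamma^2N).$$
We predict with the sign of this average. Each mistake costs at least $\gamma^2$ in square loss, which gives the bound.

For Theorem 3, apply Lemma 7 with $a=\sqrt\ell$. For each $\mathbf v\in\mathcal V$ and $K\in\{0,\dots,\ell\}$, run $\mathrm{IG}(s,K)$ on the outcomes $y_t-\mathbf v\cdot\mathbf x_t$. Add $\mathbf v\cdot\mathbf x_t$ to its prediction and clip to $[-1,1]$.

The best comparison vector has loss at most $\ell$. Round this loss up to an integer and write $\bar c=\bar c_q(N/s)$. By Lemma 6, the additional loss of the weighted average is at most
$$1+2\sqrt{\ell\bar c}+\bar c+8\ln(\ell+1)+8\ln|\mathcal V| .$$
We have $\bar c=O(\ln N)=o(\ell)$ and $\ln|\mathcal V|=o(\sqrt\ell)$. By (2), the sum is at most $(2+o(1))\sqrt{\ell\,c_q(N/\sqrt\ell)}$. □

### 5.3 The basic construction

We first build an approximate tree out of functions on a cube. The essential point is that their $p$th and $q$th powers are bounded by $n^{1-\varepsilon}$, however large the cube is. Expectations are over a uniform $\xi\in\{-1,1\}^\ell$.

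**Lemma 8** *Fix $0<\varepsilon\le1/10$. Let $c=c_q(n)$ and $B=n^{1-\varepsilon}$, and assume that $n$ and $\ell/c$ exceed a threshold that depends only on $\varepsilon$. Then there is a $\gamma>0$ with $(1-4\varepsilon)c\le\ell\gamma^2\le2c$, and for each $\sigma\in\{-1,1\}^\ell$ there are functions $g\ge0$ and $f_1,\dots,f_\ell$ of $\xi$, such that:*

*(a) $f_t$ is $\xi_t$ times a function of $\xi_1,\dots,\xi_{t-1}$ and $\sigma_1,\dots,\sigma_{t-1}$;*

*(b) $g^p$ and $|f_t|^q$ are at most $B$ and have mean at most $1$ (for $q=\infty$ the condition on $f_t$ is $|f_t|\le1$);*

*(c) $\sum_t\big(\mathrm E[gf_t]-\gamma\sigma_t\big)^2\le\varepsilon^4$.*

**Proof** Write $L=\ln n$ and $\omega=\ell/c$. Here $o(1)$ refers to $n,\omega\to\infty$ with $\varepsilon$ fixed.

*The parameters.* Let
$$\nu=\min\Big\{\frac{2(1-3\varepsilon)L}{p^2},\ \frac{\ln\omega}{2(p-1)}\Big\},\qquad c'=\frac{1-e^{-(p-1)\nu}}{p-1},\qquad\delta^2=\frac{e^{(p-1)\nu}c'}\ell .$$
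For $p=1$ this means $c'=\nu=2(1-3\varepsilon)L$. Since $(p-1)\nu\le2L/q$, we have $c'\le c$. Hence $\delta^2\le\omega^{-1/2}=o(1)$.

We claim that $c'\ge(1-3\varepsilon-o(1))c$. If the second term attains the minimum, then $c'=(q-1)(1-\omega^{-1/2})$, and the claim follows from $c\le q-1$. Otherwise $c'=c_q(n^{(1-3\varepsilon)/p})$. For $q\ge\sqrt L$ this is at least $(1-3\varepsilon)(1-L^{-1/2})c$ by (2). For $q<\sqrt L$ it is at least $(q-1)(1-e^{-\sqrt L/2})$. The claim holds in all cases.

*The step sizes.* Let $\rho(\lambda)=\big(\frac12(1+\lambda)^p+\frac12(1-\lambda)^p\big)^{1/p}$. In the binomial series of $\rho^p$, every coefficient after the constant term has absolute value at most $p-1$. So, uniformly for $1\le p\le2$ and $|\lambda|\le1/2$,
$$\rho(\lambda)^2=1+(p-1)\lambda^2\big(1+O(\lambda^2)\big). \tag{8}$$
Define
$$r_0=1,\qquad\lambda_t=\delta/r_{t-1},\qquad r_t=r_{t-1}\rho(\lambda_t),\qquad\gamma=\delta/r_\ell .$$
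Then $\lambda_t\le\delta$, and (8) gives $r_t^2-r_{t-1}^2=(1+o(1))(p-1)\delta^2$. Summing over $t$,
$$r_\ell^2=1+(1+o(1))\big(e^{(p-1)\nu}-1\big). \tag{9}$$
Thus $\ell\gamma^2=(1+o(1))c'$, which lies in the required range.

We also have
$$\sum_t\lambda_t^2=(1+o(1))\nu . \tag{10}$$
For $p=1$ this is immediate. For $p>1$, (8) gives $\ln r_\ell^2=(1+o(1))(p-1)\sum_t\lambda_t^2$. On the other hand, (9) and the concavity of $\ln(1+x)$ give $\ln r_\ell^2=(1+o(1))(p-1)\nu$.

*The product.* Let
$$\pi_t=\prod_{j\le t}\Big(\frac{1+\lambda_j\sigma_j\xi_j}{\rho(\lambda_j)}\Big)^p .$$
The factors are independent and have mean $1$. Averaging over each coordinate separately, we obtain the exact identity
$$\mathrm E\big[\pi_\ell^{1/p}\,\pi_{t-1}^{1/q}\,\xi_t\big]=\mathrm E[\pi_{t-1}]\,\frac{\lambda_t\sigma_t}{\prod_{j\ge t}\rho(\lambda_j)}=\frac{\lambda_tr_{t-1}}{r_\ell}\,\sigma_t=\gamma\sigma_t . \tag{11}$$
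Let $G$ be the event that $\pi_t\le B$ for all $t$, and put
$$g=\pi_\ell^{1/p}\mathbf 1_G,\qquad f_t=\xi_t\min\{\pi_{t-1},B\}^{1/q}.$$
Properties (a) and (b) hold. It remains to show that the truncation hardly affects (11).

*The truncated mass.* Let $Q$ be the product measure with density $\pi_\ell$. For $1\le k\le4$ we have $\ln\mathrm E(1+\lambda\xi_1)^k=k(k-1)\lambda^2/2+O(\lambda^4)$. Using this with $k=p(1+\varepsilon)$ and $k=p$, and then (10), we get
$$\ln\mathrm E_Q\pi_\ell^\varepsilon=\sum_t\Big(\frac{p^2\varepsilon(1+\varepsilon)}2\lambda_t^2+O(\lambda_t^4)\Big)\le(1+o(1))\,\varepsilon(1+\varepsilon)(1-3\varepsilon)L\le\varepsilon(1-2\varepsilon)L . \tag{12}$$
Under $Q$, the process $\pi_t^\varepsilon$ is a product of independent factors with mean at least $1$, so it is a submartingale. Doob's inequality gives
$$Q(G^c)\le B^{-\varepsilon}n^{\varepsilon(1-2\varepsilon)}=n^{-\varepsilon^2}.$$

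*The error.* Let $\mathbf z\in\mathbf R^\ell$ be a Euclidean unit vector, and put $M=\sum_tz_t\xi_t\pi_{t-1}^{1/q}$. By (11),
$$\sum_tz_t\big(\gamma\sigma_t-\mathrm E[gf_t]\big)=\mathrm E\big[\pi_\ell^{1/p}\mathbf 1_{G^c}\,M\big]. \tag{13}$$
We apply Hölder's inequality with $k=\min\{q,L\}\ge2$ and its dual exponent $k'$. Since $k\le q$, inequality (3) gives $\|M\|_{L_k}\le\sqrt L$.

Let $\alpha=k'/p-1$, so that $0\le\alpha\le1/(L-1)\le\varepsilon/2$. By Jensen's inequality and (12), $\mathrm E_Q\pi_\ell^{2\alpha}\le e^{2\alpha L}\le e^4$. The Cauchy–Schwarz inequality now gives
$$\mathrm E\big[\pi_\ell^{k'/p}\mathbf 1_{G^c}\big]=\mathrm E_Q\big[\pi_\ell^\alpha\mathbf 1_{G^c}\big]\le e^2n^{-\varepsilon^2/2}<1 .$$
As $k'\le2$, the right side of (13) is at most $e\sqrt L\,n^{-\varepsilon^2/4}$. This is below $\varepsilon^2$ for large $n$. Since $\mathbf z$ was arbitrary, (c) follows. □

### 5.4 Lower bounds

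We now replace the cube by $m$ independent uniform points $\xi^1,\dots,\xi^m$, and set
$$\mathbf x_t=m^{-1/q}\big(f_t(\xi^i)\big)_{i\le m},\qquad\mathbf u=m^{-1/p}\big(g(\xi^i)\big)_{i\le m}. \tag{14}$$
Then $\mathbf u\cdot\mathbf x_t$ is the sample mean of $gf_t$. By (b) and the Chernoff bound, each of the inequalities
$$\|\mathbf u\|_p\le1+\varepsilon,\qquad\|\mathbf x_t\|_q\le1+\varepsilon \tag{15}$$
fails with probability at most $\exp(-\varepsilon^2m/(3B))$.

**Proof of Theorem 4** Fix $\varepsilon$ and apply Lemma 8 with $n=N/\ell$. Let $L=\ln n$ and $m=N-2\ell$, so that $m/B\ge\ell n^\varepsilon/2$. We show that one sample works for all $\sigma$, and then remove the remaining errors.

*Concentration.* Fix $\sigma$ and a Euclidean unit vector $\mathbf z$. Let
$$Z=B^{-1/q}\sum_tz_tf_t,\qquad W=g\sum_tz_tf_t .$$
By (a) and (b), $Z$ is a sum of martingale differences bounded by $|z_t|$. Hence $\mathrm Ee^{aZ}\le e^{a^2/2}$ for all real $a$. By (b) we also have $|W|\le B|Z|$ and $W^2\le Bg^pZ^2$.

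Hölder's inequality with exponent $a=\sqrt L$ gives
$$\mathrm E\big[g^pe^{2|Z|}\big]\le B^{1/a}\big(2e^{2a^2}\big)^{1/a}\le\Gamma,\qquad\text{where }\Gamma=2e^{3\sqrt L}.$$
For $0\le\tau\le1/B$ we therefore have $\mathrm E[W^2e^{\tau|W|}]\le B\Gamma$. Since $e^x\le1+x+x^2e^{|x|}/2$,
$$\mathrm Ee^{\tau(W-\mathrm EW)}\le e^{\tau^2B\Gamma/2}.$$
Take $\tau=\varepsilon^2/(B\Gamma)$. The sample mean of $W$ then exceeds $\mathrm EW+\varepsilon^2$ with probability at most $\exp(-\varepsilon^4m/(2B\Gamma))$.

We apply this to all $2^\ell$ sign vectors and to a $\frac12$-net of at most $5^\ell$ unit vectors $\mathbf z$. We also require (15) for all the vectors in (14), of which there are fewer than $2^{\ell+1}$ as $\sigma$ varies. The total failure probability is at most
$$10^\ell\exp\Big(-\frac{\varepsilon^4\ell n^\varepsilon}{4\Gamma}\Big)+2^{\ell+1}\exp\Big(-\frac{\varepsilon^2\ell n^\varepsilon}6\Big).$$
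This is less than $1$ for large $n$, because $n^\varepsilon/\Gamma\to\infty$.

Fix a sample with no failure. For every $\sigma$, the vector of sampling errors has Euclidean norm at most $2\varepsilon^2$. Together with (c), this shows that the errors $d_t=\mathbf u\cdot\mathbf x_t-\gamma\sigma_t$ satisfy $\|\mathbf d\|_2\le3\varepsilon^2$.

*Correction.* Let $\ell'\in[\ell,2\ell)$ be a power of two, and let $\mathbf a_1,\dots,\mathbf a_\ell$ be distinct rows of a Hadamard matrix of order $\ell'$. We append
$$\varepsilon\,\ell'^{-1/q}\,\mathbf a_t\ \text{ to }\mathbf x_t,\qquad-\varepsilon^{-1}\ell'^{-1/p}\sum_jd_j\mathbf a_j\ \text{ to }\mathbf u .$$
The inner product changes by exactly $-d_t$, so it becomes $\gamma\sigma_t$. The instance still depends only on $\sigma_1,\dots,\sigma_{t-1}$.

The first block has $L_q$ norm $\varepsilon$. Since $p\le2$, the second has $L_p$ norm at most
$$\varepsilon^{-1}\ell'^{-1/2}\Big\|\sum_jd_j\mathbf a_j\Big\|_2=\varepsilon^{-1}\|\mathbf d\|_2\le3\varepsilon .$$
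Divide the instances by $1+2\varepsilon$ and the targets by $1+4\varepsilon$, and pad with zeros to dimension $N$. The result is a tree whose depth times squared margin is at least $(1-O(\varepsilon))c_q(n)$. Since $\varepsilon$ was arbitrary, the theorem follows. □

**Proof of the lower bound in Theorem 1** Take $\ell=\lceil\ln^2N\rceil$. By Theorem 4 and (2), there is a tree with $\ell\gamma^2\ge(1-o(1))c_q(N)$.

The adversary follows the tree. After seeing $\hat y_t$, it chooses $\sigma_t$ with $\sigma_t\hat y_t\le0$ and gives the outcome $y_t=\sigma_t(\gamma+\sqrt{K/\ell})$. The vector $\mathbf u(\sigma)$ has loss exactly $K$. The algorithm has loss at least
$$\sum_ty_t^2=\big(\sqrt K+\gamma\sqrt\ell\big)^2 . \tag{16}$$
The tree does not depend on $K$, so neither does the error term. The formula for the supremum over $N$ follows from $\bar c_q(N)\le q-1$ and $c_q(N)\to q-1$. □

**Proof of the lower bound in Theorem 2** Fix $0<\varepsilon<1/2$. Let $n=\gamma^2N$ and $\ell=\lfloor(1-\varepsilon)c_q(n)/\gamma^2\rfloor$. By (2), eventually $n/(2\ln n)\le N/\ell\le8n$. Hence $c_q(N/\ell)=(1+o(1))c_q(n)$ and $\ell/c_q(N/\ell)\to\infty$.

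Theorem 4 then gives a tree of depth $\ell$ whose margin is eventually at least $\gamma$. By contradicting every prediction, the adversary forces $\ell$ mistakes. □

In Theorem 3 the number of trials may far exceed the dimension, so Theorem 4 does not apply. However, the sampling errors now need only be small on average.

**Proof of the lower bound in Theorem 3** Fix $\varepsilon$ and apply Lemma 8 with $n=N/\sqrt\ell$ and $c=c_q(n)$. Draw $\sigma$ uniformly. Independently, form the vectors (14) with $m=N$, and divide them by $1+\varepsilon$. In trial $t$ present $\mathbf x_t$, replaced by $\mathbf 0$ if its norm exceeds $1$, and give the outcome $\sigma_t$.

The sign $\sigma_t$ is independent of everything the algorithm has seen, so the algorithm's expected loss is at least $\ell$.

Since $N/B=\sqrt\ell\,n^\varepsilon$, the probability that (15) fails somewhere on the chosen path is at most $(\ell+1)\exp(-\varepsilon^2\sqrt\ell\,n^\varepsilon/3)$. For large $n$ this is at most $1/\ell$. On that event we compare with the zero vector, whose loss is $\ell$. Otherwise we compare with $\mathbf u$. In terms of the instances before replacement,
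$$\mathcal R(\ell)\ge\ell-\mathrm E\sum_t(\sigma_t-\mathbf u\cdot\mathbf x_t)^2-1=2\,\mathrm E\sum_t\sigma_t\,\mathbf u\cdot\mathbf x_t-\mathrm E\sum_t(\mathbf u\cdot\mathbf x_t)^2-1 .$$

By (b) we have $(gf_t)^2\le Bg^p$. So, given $\sigma$, each sample mean has variance at most $B/N$. Using (c), we obtain
$$\mathcal R(\ell)\ge\frac{2(\gamma\ell-\varepsilon^2\sqrt\ell)}{(1+\varepsilon)^2}-\big(\gamma\sqrt\ell+\varepsilon^2\big)^2-\frac{\ell B}N-1 .$$
The first term is at least $(2-O(\varepsilon))\sqrt{\ell c}$. The others are $o(\sqrt{\ell c})$, because $\frac12\le c=o(\ell)$, $\ell\gamma^2\le2c$ and $\ell B/N=\sqrt\ell\,n^{-\varepsilon}$. □

## 6 Comparison of the norms

### 6.1 Comparison of the worst-case bounds

For $1\le q\le2$, GD is exactly optimal in every dimension. We have $\|\mathbf x\|_2\le1$ and $\|\mathbf u\|_2\le N^{1/q-1/2}$, which gives an upper bound by the case $q=2$ of Theorem 1. The unit vectors form a tree of depth $N$ and margin $N^{-1/p}$. By (16), the two bounds meet:
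$$\mathcal L(K)=\big(\sqrt K+N^{1/q-1/2}\big)^2 .$$

For $q\ge2$, Theorem 1 shows three regimes. If $q=o(\ln N)$, the constant is asymptotically $q-1$, and the ordinary $p$-norm algorithm attains it. If $q/\ln N\to\infty$, it is asymptotically $2\ln N$, the constant of EG$^\pm$. If $q=\alpha\ln N$, it is asymptotically $\alpha(1-e^{-2/\alpha})\ln N$, which is smaller than both. Among fixed values of $q$, the lower bound of [KW95] is thus attained in high dimension only at $q=2$.

Theorem 2 also shows how far the bounds for Winnow-type algorithms can be improved. For $q=\infty$ and $\gamma=N^{-a}$ with $0<a<1/2$, the optimal mistake bound is asymptotically a fraction $1-2a$ of $2\ln(2N)/\gamma^2$.

### 6.2 Fixed sets of instances

Kivinen and Warmuth observed that their two bounds are nearly met on simple random data. In agreement with this, the instances in our tree for $q=\infty$ do not depend on the outcomes, and for $q=2$ an orthonormal set suffices. The intermediate norms behave differently.

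Let $\mu_k$ be the $L_k$ norm of a standard Gaussian variable.

**Proposition 9** *Suppose that the instances in a tree of depth $\ell$ and margin $\gamma$ do not depend on $\sigma$. Then $\ell\gamma^2\le\mu_k^2N^{2/k-2/q}$ for every finite $k$ with $2\le k\le q$.*

**Proof** For every $\sigma$ we have $\gamma\ell\le\|\sum_t\sigma_t\mathbf x_t\|_q\le\|\sum_t\sigma_t\mathbf x_t\|_k$. For uniform signs, the sharp Khintchine inequality [Haa81] states that $\|\sum_t\sigma_ta_t\|_{L_k}\le\mu_k\|\mathbf a\|_2$. We apply it in each coordinate, and then use the triangle inequality in $L_{k/2}$. This gives
$$\gamma\ell\le\mu_k\Big(\sum_t\|\mathbf x_t\|_k^2\Big)^{1/2}\le\mu_k\sqrt\ell\,N^{1/k-1/q}.\qquad\square$$

For fixed finite $q>2$ we have $\mu_q^q=(q-1)\mu_{q-2}^{q-2}<(q-1)\mu_q^{q-2}$, so $\mu_q^2<q-1$. Also $\mu_k^2\sim k/e$ as $k\to\infty$. Taking $k=\min\{q,2\ln N\}$ and letting $N\to\infty$, we find that shattering a fixed set falls short of $c_q(N)$ by at least the following factors.

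| Range of $q$ | Factor |
|---|---|
| fixed, $2<q<\infty$ | $(q-1)/\mu_q^2$ |
| $1\ll q\ll\ln N$ | $e$ |
| $q=\alpha\ln N$, $0<\alpha\le2$ | $e(1-e^{-2/\alpha})$ |
| $q=\alpha\ln N$, $\alpha\ge2$ | $\frac\alpha2(e^{2/\alpha}-1)$ |

Every entry exceeds $1$. The factor approaches $1$ only toward the two pairs of norms that belong to GD and EG$^\pm$.

## 7 Conclusion

Three ideas gave the sharp constants.

1. A Riesz product converts squared norm into loss at the rate $q-1$, along every sequence of outcomes.
2. The dimension it needs is governed by its relative entropy. Sampling reaches that dimension, and a small Hadamard block restores exact consistency.
3. A smoothly shifted $p$-norm potential matches this adversary. Guessing the large components of the target accounts for the reduced dimensions $\gamma^2N$ and $N/\sqrt\ell$.

For finite $N$ and $q>2$ we have determined only the leading constant. For fixed $q$, the rate at which it approaches $q-1$ remains open. So do the critical ranges in which $\gamma^2N$ or $N^2/\ell$ stays bounded. We also do not know whether the bounds of Theorems 2 and 3 can be attained throughout their ranges in polynomial time.
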